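# Determinism of strongly interacting Markov chains: a proof by pairwise transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many units with finite state sets $\Omega_\nu$. Ay and Wennekers proved that at a local maximizer of stochastic interaction, taken over all initial distributions and transition kernels, every state of positive probability has at most $1+\sum_\nu(|\Omega_\nu|-1)$ successors. We give a proof that needs neither convex geometry nor linear algebra. It moves probability between two successors, takes a second derivative, and sums over all pairs. A further argument with the same move lowers the bound by one whenever at least two units have more than one state. For $N\ge2$ binary units the resulting bound $N$ is attained.

## 1 Introduction

Information-theoretic principles of neural organization, such as Linsker's infomax principle [6], lead one to ask what a system looks like when its units are as interdependent as possible. For a probability distribution, interdependence can be measured by the Kullback-Leibler divergence from the product distributions [3]. For a Markov chain, Ay [2] proposed the divergence from the chains in which every unit evolves on its own, and called it *stochastic interaction*.

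The main theorem of Ay and Wennekers [4, Theorem 3.2] says that local maximizers of this quantity are close to deterministic. With $N$ binary units, a state of positive probability has at most $N+1$ successors among the $2^N$ configurations.

Their proof varies one row of the kernel within the polytope on which all its marginals are fixed. The interaction is strictly convex there, so a local maximizer is an extreme point, and a dimension formula bounds its support. The corresponding bound for exponential families is due to Ay [3] and to Matúš and Ay [7]. Alexandr and Hoşten [1, Proposition 2 and Corollary 3] give a brief account of it, again through vertices of a polytope. Even in its shortest form, this argument has to count independent marginal constraints and solve a linear system to obtain a perturbation that preserves them.

In the present paper there are no constraints to preserve, and the perturbation changes just two entries of the kernel. Let $q$ be the distribution of the successor of a state of positive probability, with marginals $q_\nu$. Moving probability between two successors $x\ne y$ shows that a local maximizer satisfies

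$$
\frac1{q(x)}+\frac1{q(y)}\;\le\;\sum_{\nu:\,x_\nu\ne y_\nu}\left(\frac1{q_\nu(x_\nu)}+\frac1{q_\nu(y_\nu)}\right). \tag{1}
$$

Multiplying by $q(x)q(y)$ and summing over all pairs gives the theorem.

The ingredients have precedents. The entropic formula for the interaction comes from [2], and the idea of varying a single row from [4]. Gohari and Anantharam [5] used second derivatives of entropy to prove cardinality bounds, with perturbations obtained from a dimension count. The fact that an averaged second derivative of entropy counts support points underlies Miller's bias formula [8] and the rate of entropy loss under neutral genetic drift [9]. The contribution here is inequality (1) and its use in place of the dimension count.

Section 2 fixes notation. Section 3 states the theorem and a sharpening of it, Section 4 gives two examples, and Section 5 discusses the method. The proofs are in Appendix A. The complete proof of the theorem of Ay and Wennekers is Section A.1.

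## 2 Preliminaries

### 2.1 Distributions and Entropy

For a non-empty finite set $\Omega$, let $\bar{\mathcal P}(\Omega)$ be the set of probability distributions on $\Omega$, and let $\operatorname{supp}q$ be the set on which $q$ is positive. Put $h(s):=-s\ln s$ and $h(0):=0$, so that $h''(s)=-1/s$ for $s>0$. Entropy and divergence are

$$
H(q):=\sum_x h(q(x)),\qquad D(q\,\|\,r):=\sum_x q(x)\ln\frac{q(x)}{r(x)} .
$$

Throughout, terms of weight zero are omitted, and $-\ln0=\infty$. Gibbs' inequality says that $r\mapsto-\sum_xq(x)\ln r(x)$ is minimized over $\bar{\mathcal P}(\Omega)$ at $r=q$.

### 2.2 Transition Kernels

Let $V$ be a non-empty finite set of units with non-empty finite state sets $\Omega_\nu$, and let $\Omega_V:=\prod_{\nu\in V}\Omega_\nu$. The marginals of $q\in\bar{\mathcal P}(\Omega_V)$ are written $q_\nu$.

A kernel $K\in\bar{\mathcal K}(\Omega_V)$ assigns to each $\sigma\in\Omega_V$ a row $K(\cdot\,|\,\sigma)\in\bar{\mathcal P}(\Omega_V)$. Zero entries are allowed. The elements of $\operatorname{supp}K(\cdot\,|\,\sigma)$ are the *successors* of $\sigma$. For $p\in\bar{\mathcal P}(\Omega_V)$ and kernels $K,L$, set

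$$
H(p,K):=\sum_\sigma p(\sigma)H\big(K(\cdot\,|\,\sigma)\big),\qquad
D_p(K\,\|\,L):=\sum_\sigma p(\sigma)D\big(K(\cdot\,|\,\sigma)\,\|\,L(\cdot\,|\,\sigma)\big).
$$

The probability that unit $\nu$ is in state $a$ now and in state $b$ one step later is

$$
P_\nu(a,b):=\sum_{\sigma,\sigma':\ \sigma_\nu=a,\ \sigma'_\nu=b}p(\sigma)K(\sigma'\,|\,\sigma). \tag{2}
$$

## 3 Strongly Interacting Units

A kernel $L$ is *split* if $L(\sigma'\,|\,\sigma)=\prod_\nu L^{(\nu)}(\sigma'_\nu\,|\,\sigma_\nu)$ for kernels $L^{(\nu)}$ on the sets $\Omega_\nu$. The stochastic interaction is

$$
I(p,K):=\inf_{L\text{ split}}D_p(K\,\|\,L),\qquad (p,K)\in\bar{\mathcal P}(\Omega_V)\times\bar{\mathcal K}(\Omega_V).
$$

Local maximizers always refer to this whole domain. In particular, $p$ is not required to be stationary. We start from the entropic formula of [2], which is reproved in the appendix with zero probabilities allowed.

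**PROPOSITION 3.1.** *For all $p$ and $K$,*

$$
I(p,K)=\sum_{\nu\in V}\Big(\sum_{a,b\in\Omega_\nu}h\big(P_\nu(a,b)\big)-H(p_\nu)\Big)-H(p,K). \tag{3}
$$

When probability is moved between two successors, the term $-H(p,K)$ bends upward and the single-unit terms bend downward. At a local maximum the downward curvature has to be at least as large. Averaged over pairs, the upward curvature counts successors, while the downward curvature is bounded by a count of single-unit states. This yields the main theorem.

**THEOREM 3.2** (Ay and Wennekers [4]). *If $(p,K)$ is a local maximizer of $I$, then every $\omega\in\operatorname{supp}p$ satisfies*

$$
|\operatorname{supp}K(\cdot\,|\,\omega)|\;\le\;1-|V|+\sum_{\nu\in V}|\Omega_\nu| . \tag{4}
$$

*For binary units the right-hand side is $1+|V|$.*

A distribution on $k$ points has entropy at most $\ln k$, so the entropy bound of [4] follows at once.

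**COROLLARY 3.3.** *Every local maximizer of $I$ satisfies $H(p,K)\le\ln\big(1-|V|+\sum_\nu|\Omega_\nu|\big)$.*

Examining the case of equality in (1) gives a stronger result, which is not needed for Theorem 3.2.

**THEOREM 3.4.** *Assume that at least two units have more than one state. If $(p,K)$ is a local maximizer of $I$, then every $\omega\in\operatorname{supp}p$ satisfies*

$$
|\operatorname{supp}K(\cdot\,|\,\omega)|\;\le\;\sum_{\nu\in V}\big(|\Omega_\nu|-1\big). \tag{5}
$$

*For $N\ge2$ binary units, such a state therefore has at most $N$ successors, and $H(p,K)\le\ln N$.*

## 4 Examples

### 4.1 Three Units with a Parity Constraint

Take three binary units, let $p$ be the point mass at $\omega$, and let $K(\cdot\,|\,\omega)$ be uniform on $\{000,011,101,110\}$. Then (1) reads $8\le8$ for every pair, and (4) is an equality.

This is nevertheless not a local maximizer. Moving probability $t$ between two successors changes the interaction by an even function of $t$. By formula (6) below, its second derivative is

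$$
\frac8{1-16t^2}-\frac8{1-4t^2},
$$

which is positive for small $t\ne0$. The gain appears only at fourth order, which is why the proof of Theorem 3.4 uses higher derivatives.

### 4.2 A Local Maximizer with $N$ Successors

Take $N\ge2$ binary units. Let $e_\nu$ be the configuration in which only unit $\nu$ has state $1$, and let $u$ be uniform on $E:=\{e_1,\dots,e_N\}$.

**PROPOSITION 4.1.** *Let $p$ be the point mass at a state $\omega$. Put $K(\cdot\,|\,\omega):=u$, and $K(\cdot\,|\,\sigma):=u_1\otimes\dots\otimes u_N$ for $\sigma\ne\omega$. Then $(p,K)$ is a local maximizer of $I$.*

Here $\omega$ has $N$ successors and $H(p,K)=\ln N$. Both binary bounds in Theorem 3.4 are therefore attained.

## 5 Discussion

The proof of Theorem 3.2 uses Gibbs' inequality, the second derivative test in one variable, and a count of pairs. It also needs less than local maximality. It suffices that no small transfer between two successors of $\omega$ increases $I$, with $p$ and all other entries of $K$ held fixed. The same is true of Theorem 3.4.

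The method also locates an improvement. If a row at a state of positive probability violates (4), then some pair of successors violates (1). The interaction has positive second derivative along the transfer between them, so a small transfer in one of the two directions increases it. Every such transfer changes a marginal, so the extreme point argument does not examine these directions.

We have shown (5) to be optimal only for binary units. The simulations in [4] optimize over stationary chains with parallel update. Transfers need not preserve those constraints, and our results, like the original theorem, make no claim about that restricted problem.

## Appendix A: Proofs

### A.1 The Theorem of Ay and Wennekers

**PROOF OF PROPOSITION 3.1.** For a split kernel $L$, expanding the logarithm of the product gives

$$
D_p(K\,\|\,L)=-H(p,K)-\sum_\nu\sum_{a,b}P_\nu(a,b)\ln L^{(\nu)}(b\,|\,a).
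$$

Rows with $p_\nu(a)=0$ do not contribute. For the other rows, Gibbs' inequality shows that the minimum is attained at $L^{(\nu)}(b\,|\,a)=P_\nu(a,b)/p_\nu(a)$. Substituting this gives (3). ∎

**PROOF OF THEOREM 3.2.** Let $q:=K(\cdot\,|\,\omega)$ and $S:=\operatorname{supp}q$, and put $m_\nu(b):=P_\nu(\omega_\nu,b)/p(\omega)$. Keeping only the terms with $\sigma=\omega$ in (2) shows that $m_\nu(b)\ge q_\nu(b)$.

Take distinct $x,y\in S$. For small $|t|$, let $f(t)$ be the interaction after replacing $q(x)$ by $q(x)+t$ and $q(y)$ by $q(y)-t$. For each unit with $x_\nu\ne y_\nu$, this moves the amount $p(\omega)t$ from $P_\nu(\omega_\nu,y_\nu)$ to $P_\nu(\omega_\nu,x_\nu)$. All other entries of the $P_\nu$ stay fixed. The entries that move are positive, so $f$ is smooth near $0$. From (3) and $h''(s)=-1/s$ we get

$$
\frac{f''(t)}{p(\omega)}=\frac1{q(x)+t}+\frac1{q(y)-t}-\sum_{\nu:\,x_\nu\ne y_\nu}\left(\frac1{m_\nu(x_\nu)+t}+\frac1{m_\nu(y_\nu)-t}\right). \tag{6}
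$$

Since $f''(0)\le0$ and $m_\nu\ge q_\nu$, inequality (1) follows.

Multiply (1) by $q(x)q(y)$ and sum over all two-element subsets $\{x,y\}$ of $S$. Each point lies in $|S|-1$ such pairs, so the left side becomes

$$
\sum_{\{x,y\}}\big(q(x)+q(y)\big)=|S|-1 .
$$

On the right side, fix $\nu$ and group the pairs according to the two-element set $\{a,b\}=\{x_\nu,y_\nu\}\subseteq\operatorname{supp}q_\nu$. The weights $q(x)q(y)$ in a group add up to $q_\nu(a)q_\nu(b)$. By the same count, unit $\nu$ therefore contributes

$$
\sum_{\{a,b\}}\big(q_\nu(a)+q_\nu(b)\big)=|\operatorname{supp}q_\nu|-1 .
$$

Hence

$$
|S|-1\;\le\;\sum_\nu\big(|\operatorname{supp}q_\nu|-1\big)\;\le\;\sum_\nu\big(|\Omega_\nu|-1\big), \tag{7}
$$

which is (4). ∎

### A.2 The Sharpened Bound

We keep the notation of the preceding proof.

**LEMMA A.1.** *At a local maximizer, (1) is strict whenever $x,y\in S$ differ in at least two units.*

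**PROOF.** Let $\Delta$ be the set of units at which $x$ and $y$ differ, and let $g(t)$ be the right side of (6). Write $\alpha:=q(x)$ and $\beta:=q(y)$. For $\nu\in\Delta$, write $a_\nu:=m_\nu(x_\nu)\ge\alpha$ and $b_\nu:=m_\nu(y_\nu)\ge\beta$.

Suppose that (1) is an equality. Then $g(0)\ge0$, and maximality gives $f'(0)=f''(0)=0$. By Taylor's formula, maximality further requires $f'''(0)=0$ and $f^{(4)}(0)\le0$. Thus $g(0)=g'(0)=0$ and $g''(0)\le0$.

Differentiating (6) term by term gives

$$
-g(0)+(\beta-\alpha)g'(0)+\frac{\alpha\beta}2g''(0)
=\sum_{\nu\in\Delta}\left(\frac{(a_\nu-\alpha)(a_\nu+\beta)}{a_\nu^3}+\frac{(b_\nu-\beta)(b_\nu+\alpha)}{b_\nu^3}\right),
$$

where the first two terms of (6) contribute zero. The left side is nonpositive and every fraction on the right is nonnegative. Hence $a_\nu=\alpha$ and $b_\nu=\beta$ for all $\nu\in\Delta$. But then $g(0)=(1-|\Delta|)(1/\alpha+1/\beta)<0$, a contradiction. ∎

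**PROOF OF THEOREM 3.4.** If (5) fails, both inequalities in (7) are equalities. Then every $q_\nu$ has full support, and (1) is an equality for every pair. By Lemma A.1, no two successors differ in more than one unit.

Let $\mu\ne\nu$ be units with more than one state. Choose $x,y\in S$ with $x_\mu\ne y_\mu$, so that $x_\nu=y_\nu$. Choose $z\in S$ with $z_\nu\ne x_\nu$. Then $z$ differs from both $x$ and $y$ at $\nu$, and from at least one of them at $\mu$. This contradiction proves (5). The entropy bound follows as in Corollary 3.3. ∎

**PROOF OF PROPOSITION 4.1.** Put

$$
M(q):=\sum_\nu H(q_\nu)-H(q)=D(q\,\|\,q_1\otimes\dots\otimes q_N).
$$

We first show that $u$ is a local maximizer of $M$. For a distribution $r$ supported in $E$, concavity of $h$ gives

$$
M(r)=\sum_\nu h\big(1-r(e_\nu)\big)\le N\,h(1-1/N)=M(u),
$$

and $M(u)>0$.

Any other $q$ near $u$ has the form $(1-\varepsilon)r+\varepsilon s$. Here $\varepsilon>0$ is small, $r$ is supported in $E$ and close to $u$, and $s$ is supported outside $E$. Since the supports are disjoint,

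$$
H(q)\ge(1-\varepsilon)H(r)+h(\varepsilon)\ge H(r)-\varepsilon\ln N+h(\varepsilon).
$$

The numbers $q_\nu(1)$ and $r_\nu(1)$ differ by at most $\varepsilon$ and lie near $1/N$, where the binary entropy is Lipschitz. So there is a constant $C$, depending only on $N$, such that

$$
M(q)\le M(r)+C\varepsilon+\varepsilon\ln\varepsilon\le M(u)
$$

for all $q$ of this form sufficiently close to $u$.

Now let $(p',K')$ be close to $(p,K)$, and put $q:=K'(\cdot\,|\,\omega)$. Let $L$ be the split kernel all of whose rows equal $q_1\otimes\dots\otimes q_N$. The divergence of $K'$ from $L$ in row $\omega$ is $M(q)\le M(u)$. In every other row, both kernels are close to the strictly positive distribution $u_1\otimes\dots\otimes u_N$, so the divergence is close to $0$ and hence below $M(u)$. Therefore

$$
I(p',K')\le D_{p'}(K'\,\|\,L)\le M(u)=I(p,K),
$$

where the last equality follows from (3). ∎

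## References

[1] Alexandr, Y., & Hoşten, S. (2023) Maximum information divergence from linear and toric models. arXiv:2308.15598.

[2] Ay, N. (2001) Information geometry on complexity and stochastic interaction. Preprint. Published in *Entropy*, 17 (2015), 2432–2458.

[3] Ay, N. (2002) An information-geometric approach to a theory of pragmatic structuring. *Annals of Probability*, 30, 416–436.

[4] Ay, N., & Wennekers, T. (2003) Dynamical properties of strongly interacting Markov chains. *Neural Networks*, 16, 1483–1497. Theorem numbers refer to Preprint 107/2001, Max Planck Institute for Mathematics in the Sciences, Leipzig.

[5] Gohari, A. A., & Anantharam, V. (2012) Evaluation of Marton's inner bound for the general broadcast channel. *IEEE Transactions on Information Theory*, 58, 608–619. arXiv:0904.4541.

[6] Linsker, R. (1988) Self-organization in a perceptual network. *IEEE Computer*, 21, 105–117.

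[7] Matúš, F., & Ay, N. (2003) On maximization of the information divergence from an exponential family. In: Vejnarová, J. (ed.) *Proceedings of WUPES'03*, pp. 199–204. Prague: University of Economics.

[8] Miller, G. A. (1955) Note on the bias of information estimates. In: Quastler, H. (ed.) *Information Theory in Psychology*, pp. 95–100. Glencoe: Free Press.

[9] Pandemic Sciences Institute, University of Oxford. Publication record 1546068 (abstract on entropy dissipation in the neutral Wright-Fisher model). https://www.psi.ox.ac.uk/research/psi_publications/1546068.
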